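# Weyl's Law on Embedded Manifolds with Optimal Remainder in Total Curvature, and the Stability of Manifold Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for manifold neural networks use Weyl's law to split the Laplace–Beltrami spectrum into finitely many groups. The law is asymptotic, so it does not say how many groups a given manifold has, or where the last one begins. We prove a non-asymptotic version. Consider a smooth closed manifold of dimension $d\ge2$ embedded in $\mathbb R^N$, with volume $V$ and second fundamental form $A$. We show that the square root of every eigenvalue lies within $C_d(V^{-1}\int|A|^d)^{1/d}$ of its Weyl prediction. No bound on pointwise curvature, injectivity radius, topology or codimension is assumed. The error has the optimal order in both the index and the total curvature, and the exponent $d$ cannot be lowered. For surfaces, the remainder is controlled by the Willmore energy and the Euler characteristic. As a consequence, we bound the number of eigenvalue groups, optimally up to a logarithm. This gives a stability bound for networks of frequency ratio threshold filters, under small self-adjoint relative perturbations, which depends on the manifold only through its dimension and total curvature.

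**Index Terms:** Weyl's law, total curvature, manifold neural networks, relative perturbations

## 1. Introduction

Manifold neural networks (MNNs) model graph neural networks on large geometric graphs. Wang, Ruiz and Ribeiro [1, 2] use them to replace stability bounds that grow with the number of nodes [3] by bounds on a limit object. Their analysis of relative perturbations rests on a spectral fact [1, Proposition 1]: on an embedded manifold, $\lambda_{k+1}\le(1+\gamma)\lambda_k$ for all $k$ beyond some index $N_1$. The spectrum therefore falls into finitely many groups. The number $M$ of groups enters the stability bound, and $N_1$ limits how many modes their filters can tell apart.

Neither number is controlled by the asymptotic form of Weyl's law. In dimension at least three, any finite part of the spectrum can even be prescribed [4]. Without further information, the dependence on graph size has thus been exchanged for an unknown dependence on the manifold.

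In this paper we show that one scale-invariant quantity suffices, the total curvature $W=\int|A|^d$. Let $\mathcal N(\lambda)$ count the eigenvalues up to $\lambda$, and let $n(\lambda)$ be the Weyl prediction. For every smooth closed embedded manifold of dimension $d\ge2$ and every $\lambda\ge0$, we prove
$$\big|\mathcal N(\lambda)^{1/d}-n(\lambda)^{1/d}\big|\le C_d\,W^{1/d}$$
(Theorem 1). A neck or a bubble of fixed shape contributes the same amount to $W$ at every scale. The estimate therefore stays uniform along families in which the Ricci curvature tends to $-\infty$ and the manifold pinches apart. It yields $N_1=O(W\gamma^{-d})$ and $M=O(W+\gamma^{-1}\log(2/\gamma))$ for $0<\gamma\le1$ (Corollary 1), and with these a geometric stability bound for MNNs (Theorem 2).

On a fixed smooth manifold, the remainder $O(\lambda^{(d-1)/2})$ is due to Levitan, Avakumović and Hörmander [5, 6]. Bronstein and Ivrii [7] obtain sharp remainders for coefficients slightly smoother than $C^1$. Under lower Ricci bounds or convexity, there are uniform estimates for eigenvalues and their ratios [8, 9, 10, 11], and Frank and Larson [12] prove uniform asymptotics for Riesz means on convex domains. None of these hypotheses follows from a bound on $W$.

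The work closest to ours is the commutator method of Harrell and Stubbe [13, 14] and of El Soufi, Harrell and Ilias [15]. On submanifolds, it gives a one-sided differential inequality for the second Riesz mean, obtained by discarding a nonnegative term. Our main step is to show that this term is small, which turns the inequality into an approximate differential equation. We do so by using the Euclidean components of gradients of eigenfunctions as trial functions. Derivatives serve as trial functions in [16], and averaging over trial functions goes back to Kröger [17]. The proof uses no wave propagation. To our knowledge, a Weyl remainder of optimal order controlled by total curvature alone is new in every dimension $d\ge2$.

Section 2 fixes notation. Section 3 presents the Weyl law and its consequences for filters and networks. Section 4 gives examples showing optimality, and Section 5 concludes. The appendices prove the main estimate.

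## 2. Preliminary definitions

### 2.1 Embedded manifolds and their spectra

Throughout, $\mathcal M\subset\mathbb R^N$ is a smooth compact submanifold without boundary, of dimension $d\ge2$ and volume $V$. It need not be connected. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$. An unmarked norm of a function is its $L^2$ norm.

Let $A$ be the second fundamental form, $|A|$ its Hilbert–Schmidt norm, and $H=\operatorname{tr}A$ the mean curvature vector. We have $|H|^2\le d|A|^2$, and the Gauss equation gives $|\mathrm{Ric}|\le C|A|^2$.

**Definition 1 (Total curvature).** The total curvature of $\mathcal M$ and the associated frequency are
$$W=\int_{\mathcal M}|A|^d,\qquad \kappa=(W/V)^{1/d}.$$

The number $W$ is invariant under dilations. We will use the Michael–Simon inequality [18], which states that every Lipschitz function $f$ satisfies
$$\|f\|_{L^{d/(d-1)}}\le C\int\big(|\nabla f|+|H||f|\big).\tag{1}$$
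Taking $f=1$ shows that $W\ge c$.

The Laplace–Beltrami operator $\mathcal L=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and real orthonormal eigenfunctions $\phi_j$. With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, we set
$$\mathcal N(\lambda)=\#\{j:\lambda_j\le\lambda\},\qquad n(\lambda)=\frac{\omega_dV\lambda^{d/2}}{(2\pi)^d},\qquad R_p(z)=\sum_j(z-\lambda_j)_+^p.$$
The Riesz means satisfy $R_1(z)=\int_0^z\mathcal N$ and $R_2'=2R_1$. The classical Weyl law says that $\mathcal N(\lambda)/n(\lambda)\to1$ as $\lambda\to\infty$ on each fixed manifold.

### 2.2 Manifold filters and manifold neural networks

A filter with frequency response $h$ acts by $h(\mathcal L)f=\sum_jh(\lambda_j)\langle f,\phi_j\rangle\phi_j$. Following [1], an MNN with $L$ layers computes
$$f_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}h_l^{pq}(\mathcal L)f_{l-1}^q\Big),\qquad 1\le p\le F_l,\quad 1\le l\le L,$$
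where $\sigma$ acts pointwise. We take $F_0=F_L=1$ and $F_l=F$ otherwise, and write $\Phi(\mathcal L,f)$ for the output.

## 3. A quantitative Weyl law and network stability

### 3.1 Weyl's law under a total curvature bound

**Theorem 1 (Weyl's law with optimal remainder).** *Let $\mathcal M\subset\mathbb R^N$ be a smooth closed submanifold of dimension $d\ge2$. For all $\lambda\ge0$ and $k\ge1$,*
$$|\mathcal N(\lambda)-n(\lambda)|\le C\big(W^{1/d}\,n(\lambda)^{1-1/d}+W\big),\tag{2}$$
$$\Big|\sqrt{\lambda_k}-2\pi\Big(\frac{k}{\omega_dV}\Big)^{1/d}\Big|\le C\kappa.\tag{3}$$
*Moreover, for all $z\ge\kappa^2$,*
$$\Big|R_1(z)-\frac{2}{d+2}\,z\,n(z)\Big|\le C\kappa^2\,n(z).\tag{4}$$
*The constant $C$ depends only on $d$.*

For a surface with Euler characteristic $\chi(\mathcal M)$, the Gauss–Bonnet theorem gives $W=\int|H|^2-4\pi\chi(\mathcal M)$. In this case (3) reads
$$|\lambda_kV-4\pi k|\le C\big(\sqrt{kW}+W\big),$$
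with an absolute constant $C$.

The theorem follows from an approximate differential equation for $R_2$.

**Proposition 1 (Two-sided sum rule).** *For all $z\ge\kappa^2$,*
$$\Big|zR_1(z)-\Big(1+\frac d4\Big)R_2(z)\Big|\le C\kappa^2Vz^{1+d/2}.\tag{5}$$

*Proof.* See Appendices A–C. ∎

*Proof of Theorem 1.* By (5), for $z\ge\kappa^2$,
$$\Big|\frac{d}{dz}\frac{R_2(z)}{z^{2+d/2}}\Big|=2z^{-3-d/2}\Big|zR_1-\Big(1+\frac d4\Big)R_2\Big|\le C\kappa^2Vz^{-2}.$$
Integrate from $z$ to infinity, where the classical Weyl law identifies the limit. This gives
$$R_2(z)=\frac{8}{(d+2)(d+4)}\,z^2n(z)+O\big(\kappa^2z\,n(z)\big).$$
Substituting back into (5) proves (4).

Let $\lambda\ge4\kappa^2$ and $s=\kappa\sqrt\lambda\le\lambda/2$. Since $\mathcal N$ is nondecreasing,
$$\frac{R_1(\lambda)-R_1(\lambda-s)}{s}\le\mathcal N(\lambda)\le\frac{R_1(\lambda+s)-R_1(\lambda)}{s}.$$
By (4), both sides equal $n(\lambda)\big(1+O(s/\lambda+\kappa^2/s)\big)$. Both error terms equal $\kappa/\sqrt\lambda\asymp(W/n(\lambda))^{1/d}$, which proves (2) in this range. For $\lambda\le4\kappa^2$, monotonicity shows that $\mathcal N(\lambda)$ and $n(\lambda)$ are both $O(W)$. This completes (2).

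In both ranges it follows that $|\mathcal N(\lambda)^{1/d}-n(\lambda)^{1/d}|\le CW^{1/d}$. Now $\mathcal N(\lambda_k)\ge k$, while $\mathcal N(\lambda)<k$ for $\lambda<\lambda_k$. Hence
$$\big|n(\lambda_k)^{1/d}-k^{1/d}\big|\le CW^{1/d},\tag{6}$$
which is (3). ∎

### 3.2 Eigenvalue groups and frequency ratio threshold filters

We recall the grouping of [1], applied to the positive eigenvalues.

**Definition 2 (Groups and FRT filters).** Let $0<\gamma\le1$. Cut the sequence of positive eigenvalues at every $k$ with $\lambda_{k+1}>(1+\gamma)\lambda_k$. The resulting blocks are the $\gamma$-groups, and $M$ is their number. A filter is a $\gamma$-frequency ratio threshold ($\gamma$-FRT) filter with tolerance $\Delta$ if its response varies by at most $\Delta$ on each group.

**Corollary 1 (Location and number of groups).** *For $0<\gamma\le1$ there is an index $N_1\le CW\gamma^{-d}$ such that $\lambda_{k+1}\le(1+\gamma)\lambda_k$ for all $k\ge N_1$. Furthermore,*
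$$M\le C\Big(W+\frac1\gamma\log\frac2\gamma\Big).\tag{7}$$

*Proof.* Let $\beta$ be the right side of (6), enlarging the constant so that $\beta\ge1$. Put $k_0=\lceil(2\beta)^d\rceil$. For $k\ge k_0$,
$$\sqrt{\lambda_{k+1}/\lambda_k}\le\frac{k^{1/d}+2\beta}{k^{1/d}-\beta}\le1+6\beta k^{-1/d}.$$
So $N_1=\lceil(18\beta/\gamma)^d\rceil$ has the stated property.

There are at most $k_0\le CW$ cuts before the index $k_0$. By (6), $\lambda_{N_1}/\lambda_{k_0}\le C\gamma^{-2}$. Hence there are at most $\log(C\gamma^{-2})/\log(1+\gamma)$ further cuts. ∎

### 3.3 Stability of manifold neural networks

**Definition 3 (Self-adjoint relative perturbations).** A self-adjoint operator $\mathcal L'$ on $L^2(\mathcal M)$ is an $\epsilon$-relative perturbation of $\mathcal L$ if $(1-\epsilon)\mathcal L\le\mathcal L'\le(1+\epsilon)\mathcal L$ as quadratic forms.

This covers the model $\mathcal L+\mathbf E\mathcal L$ of [1], with $\mathbf E$ symmetric and $\|\mathbf E\|\le\epsilon$, whenever that operator is self-adjoint. Indeed, $\mathbf E$ then preserves each eigenspace of $\mathcal L$. It also covers $-\operatorname{div}((I+E(x))\nabla)$ for symmetric tensor fields $E$ of pointwise operator norm at most $\epsilon$.

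**Assumption 1.** Each filter satisfies $|h|\le1$ and $|h(a)-h(b)|\le2B|a-b|/(a+b)$ for $a,b>0$. The activation $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

**Theorem 2 (Network stability).** *Let $0<\gamma\le1$, and consider an MNN of $\gamma$-FRT filters with tolerance $\Delta$ satisfying Assumption 1. If $\mathcal L'$ is an $\epsilon$-relative perturbation as in Definition 3 and $\epsilon\le\gamma/8$, then*
$$\|\Phi(\mathcal L,f)-\Phi(\mathcal L',f)\|\le LF^{L-1}\Big[2\Delta+2B\epsilon+\frac{C\epsilon}{\gamma}\Big(W+\frac1\gamma\log\frac2\gamma\Big)\Big]\|f\|.$$

*Proof.* We follow the grouping argument of [1, 2]; the new input is (7). The two operators have the same kernel, and min–max gives $|\lambda_j'-\lambda_j|\le\epsilon\lambda_j$.

Consider a cut at index $k$. Let $\Pi,\Pi'$ project onto the first $k$ eigenfunctions of the two operators. The resolvents $T=\lambda_k(\lambda_k+\mathcal L)^{-1}$ and $T'=\lambda_k(\lambda_k+\mathcal L')^{-1}$ satisfy $\|T-T'\|\le\epsilon/(1-\epsilon)\le2\epsilon$. The top $k$ eigenvalues of either one exceed the remaining eigenvalues of the other by at least $\gamma/8$. The Davis–Kahan theorem [19] bounds $\|\Pi-\Pi'\|$ by the perturbation divided by this separation, so $\|\Pi-\Pi'\|\le16\epsilon/\gamma$.

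On each group of indices, replace the response by one of its values on that group. This changes $h(\mathcal L)$ by at most $\Delta$ and $h(\mathcal L')$ by at most $\Delta+2B\epsilon$. Summation by parts over the cuts gives
$$\|h(\mathcal L)-h(\mathcal L')\|\le\eta:=2\Delta+2B\epsilon+32M\epsilon/\gamma.$$
By induction, each feature of layer $l$ has norm at most $F^{l-1}\|f\|$ and changes by at most $lF^{l-1}\eta\|f\|$. Now apply (7). ∎

Total curvature thus governs both sides of the trade-off between stability and discriminability. It bounds the stability constant. It also bounds the resolution, since an FRT filter is constant to within $\Delta$ on all but $CW\gamma^{-d}$ modes.

## 4. Extremal examples

Chains of spheres attain the bounds above.

**Proposition 2 (Optimality).** *For all integers $q,l\ge1$ there is a connected closed hypersurface of $\mathbb R^{d+1}$ with $W\asymp V\asymp q$, and an index $k\asymp ql^d$, such that*
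$$\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\ge\tfrac12,\qquad \lambda_{k+1}>(1+1/l)\lambda_k.$$
*For $\gamma=1/l$, this hypersurface has $M\ge q+l$.*

*Proof.* Start with $q$ disjoint unit spheres. Their distinct eigenvalues are $\nu_i=i(i+d-1)$. These satisfy $\sqrt{\nu_{i+1}}-\sqrt{\nu_i}\ge1$, and $\nu_{i+1}>(1+1/i)\nu_i$ for $i\ge1$. Take $k=\mathcal N(\nu_l)\asymp ql^d$.

Join the spheres into a chain, one neck at a time. To insert a neck, place two components at distance $s$. After magnification by $1/s$, the facing sheets converge smoothly to parallel planes, and we glue in a fixed model neck. The modified region has curvature $O(1/s)$ and volume $O(s^d)$, so it adds $O(1)$ to $W$.

As $s\to0$, each eigenvalue converges to its value before the gluing; compare [20]. The upper bound follows by cutting off test functions near the two gluing points, which have zero capacity. For the lower bound, restrict eigenfunctions to the complement of the neck and extend them harmonically across the two removed balls. The extensions are bounded in $H^1$, so a subsequence converges in $L^2$. By the Poincaré inequality on the rescaled neck, no mass remains there. The limits are therefore orthonormal, and the energy of any linear combination does not increase in the limit.

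The strict separations of the disjoint spheres thus survive when the necks are small. Each neck also turns one zero eigenvalue into an arbitrarily small positive one. Choosing each neck much smaller than the preceding ones produces $q-1$ separate groups. The values $\nu_1,\dots,\nu_{l+1}$ account for $l+1$ more. ∎

Here $\kappa\asymp1$, so (2) and (3) have the optimal order jointly in the index and in $W$. So does the bound on $N_1$; in particular, no threshold depending only on $d$ and $\gamma$ exists. The bound (7) is optimal up to its logarithm.

The exponent $d$ is also necessary. Fix $0<p<d$, and attach $q$ spheres of radius $r$ to a unit sphere by much smaller necks. As $r\to0$, both $V$ and $\int|A|^p$ tend to their values on the unit sphere, while $\lambda_q$ can be made arbitrarily small. Since $q$ is arbitrary, (3) fails with $(V^{-1}\int|A|^p)^{1/p}$ in place of $\kappa$.

## 5. Conclusions

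We proved that total curvature controls the remainder in Weyl's law, with the optimal order, on every smooth closed embedded manifold of dimension at least two. This bounds the location and number of the eigenvalue groups used by FRT filters, and it makes the resulting stability estimate for MNNs geometric. We have not determined whether the logarithm in (7) is needed, or the best dependence of the constants on $d$.

## Appendix A. The trace estimate

Dilating $\mathcal M$ by $\sqrt z$ reduces Proposition 1 to the case $z=1$ and $V\ge W$. Writing $R_p=R_p(1)$, we must show
$$\big|R_1-(1+\tfrac d4)R_2\big|\le CW^{2/d}V^{1-2/d}.\tag{8}$$

Let $\mathcal E$ be the span of the eigenfunctions $\phi_1,\dots,\phi_k$ with $\lambda_j<1$. For a subspace $\mathcal G\subset\mathcal E$ with orthonormal basis $(g_i)$, define the densities
$$\rho_{\mathcal G}=\sum_ig_i^2,\qquad e_{\mathcal G}=\sum_i\big(g_i^2+|\nabla g_i|^2\big).$$
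The next lemma allows us to discard a few modes, and a region of the manifold, where curvature concentrates.

**Lemma 1.** *Let $\mathcal F\subset\mathcal E$ have codimension $m$. Let $\chi:\mathcal M\to[0,1]$ be $1$-Lipschitz, and put $U=\{\chi<1\}$. Then*
$$\big|R_1-(1+\tfrac d4)R_2\big|\le C\mathcal D,\qquad \mathcal D:=m+\int\chi^2|A|^2e_{\mathcal F}+\int_Ue_{\mathcal E}.$$

*Proof.* Let $\Pi$ and $\Pi_{\mathcal F}$ be the orthogonal projections onto $\mathcal E$ and $\mathcal F$. Let $a=(1-\mathcal L)_+$ and $a_j=1-\lambda_j$. Sums over $j$ run over $j\le k$. Put
$$S=\sum_ja_j\lambda_j=R_1-R_2.$$
We must prove that $\frac d4R_2=S+O(\mathcal D)$.

**Step 1: three operators.** Let $x_1,\dots,x_N$ be the coordinate functions. They satisfy $\mathcal Lx_\alpha=-H_\alpha$ and $\sum_\alpha|\nabla x_\alpha|^2=d$. Regard $\nabla u$ as an $\mathbb R^N$-valued function, with components $D_\alpha u=\nabla x_\alpha\cdot\nabla u$. Define
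$$D^\dagger u=-\nabla u-Hu,\qquad Pu=\nabla u+\tfrac12Hu.$$
Then $D_\alpha^\dagger$ is the adjoint of $D_\alpha$, and $P_\alpha=\frac12(D_\alpha-D^\dagger_\alpha)$ is antisymmetric. Scalar operators act on vector-valued functions componentwise, and squared norms are summed over components.

Since $H$ is normal and $\nabla u$ is tangent,
$$\|D^\dagger u\|^2=\|\nabla u\|^2+\|Hu\|^2,\qquad \|Pu\|^2=\|\nabla u\|^2+\tfrac14\|Hu\|^2.\tag{9}$$
Also $|\int fD_\alpha^\dagger u|\le\|u\nabla x_\alpha\|\,\|\nabla f\|$. Summing over $\alpha$ gives a bound free of curvature:
$$\|D^\dagger u\|_{H^{-1}}+\|Pu\|_{H^{-1}}\le C\|u\|_{H^1}.\tag{10}$$
Here $\|f\|_{H^{\pm1}}=\|(1+\mathcal L)^{\pm1/2}f\|$. The projections $\Pi$ and $\Pi_{\mathcal F}$ have norm at most $\sqrt2$ from $H^{-1}$ to $L^2$ and from $L^2$ to $H^1$. Multiplication by $\chi$ has norm at most $2$ on $H^{\pm1}$.

**Step 2: the sum rule.** This step is the identity behind [13, 14, 15]. Put $x_{lj}=\int x\,\phi_j\phi_l$ and $P_{lj}=\int\phi_lP\phi_j$, both in $\mathbb R^N$. From $\mathcal L(xu)=x\mathcal Lu-2Pu$ we obtain
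$$(\lambda_l-\lambda_j)x_{lj}=-2P_{lj},\qquad \sum_{l\ge1}(\lambda_l-\lambda_j)|x_{lj}|^2=\sum_\alpha\int|\nabla x_\alpha|^2\phi_j^2=d.$$
Multiply the second identity by $a_j^2$ and sum over $j$. Symmetrizing the terms with $l\le k$ turns them into
$$\tfrac12\sum_{j,l\le k}(a_j+a_l)(\lambda_l-\lambda_j)^2|x_{lj}|^2=4\sum_{j,l\le k}a_j|P_{lj}|^2.$$
Hence
$$\frac d4R_2=\sum_ja_j\|\Pi P\phi_j\|^2+\mathcal T,\qquad \mathcal T=\sum_{j\le k<l}\frac{a_j^2}{\lambda_l-\lambda_j}|P_{lj}|^2.\tag{11}$$

**Step 3: modified eigenfunctions.** Put $u_j=\Pi_{\mathcal F}\phi_j$ and $v_j=\chi u_j$. Summing a quadratic form over the $u_j$ gives its trace on $\mathcal F$. In particular, $\sum_j(u_j^2+|\nabla u_j|^2)=e_{\mathcal F}\le e_{\mathcal E}$.

The operator $a-\Pi_{\mathcal F}a\Pi_{\mathcal F}$ has rank at most $2m$ and norm at most $1$. So any quadratic form $\mathfrak b$ on $\mathcal E$ with $|\mathfrak b(u)|\le C\|u\|^2$ satisfies
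$$\sum_ja_j\mathfrak b(\phi_j)=\sum_ja_j\mathfrak b(u_j)+O(m).\tag{12}$$
Apply this to $\|\nabla u\|^2$. Since $\nabla v_j=\nabla u_j$ almost everywhere outside $U$, we get $\sum_ja_j\|\nabla v_j\|^2=S+O(\mathcal D)$. Also $\sum_j\|Hv_j\|^2\le d\,\mathcal D$. By (9),
$$\sum_ja_j\|D^\dagger v_j\|^2=S+O(\mathcal D),\qquad \sum_ja_j\|Pv_j\|^2=S+O(\mathcal D).\tag{13}$$

**Step 4: differentiation nearly preserves $\mathcal E$.** We claim that
$$\sum_ja_j\|\Pi D^\dagger v_j\|^2\ge S-C\mathcal D.\tag{14}$$
By (10) and (12), the left side differs by $O(m)$ from
$$\sum_ja_j\|\Pi D^\dagger(\chi\phi_j)\|^2=\sum_{j,l\le k}a_j\Big|\int\phi_j\,\chi\nabla\phi_l\Big|^2=\sum_{l\le k}\big\langle a(\chi\nabla\phi_l),\chi\nabla\phi_l\big\rangle.$$
This is the trace on $\mathcal E$ of a nonnegative form, so it is at least the trace on $\mathcal F$. Since $a\ge1-\mathcal L$, it is at least
$$\sum_{l\le k}\Big(\|\chi\nabla u_l\|^2-\sum_\alpha\|\nabla(\chi D_\alpha u_l)\|^2\Big).\tag{15}$$

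For smooth $u$, the Gauss formula and the Bochner formula give
$$\sum_\alpha|\nabla D_\alpha u|^2=|\operatorname{Hess}u|^2+|A(\nabla u,\cdot)|^2,$$
$$|\operatorname{Hess}u|^2+\tfrac12\mathcal L|\nabla u|^2=\nabla u\cdot\nabla\mathcal Lu-\mathrm{Ric}(\nabla u,\nabla u).$$
Expand $\nabla(\chi D_\alpha u)$ and integrate the cross term $\frac12\nabla\chi^2\cdot\nabla|\nabla u|^2$ by parts. The result is
$$\sum_\alpha\|\nabla(\chi D_\alpha u)\|^2=\int\chi^2\Big(\nabla u\cdot\nabla\mathcal Lu-\mathrm{Ric}(\nabla u,\nabla u)+|A(\nabla u,\cdot)|^2\Big)+\int|\nabla\chi|^2|\nabla u|^2.$$
Therefore (15) equals
$$\sum_{l\le k}\int\chi^2\,\nabla u_l\cdot\nabla(au_l)+O(\mathcal D).$$
The form $u\mapsto\int\chi^2\nabla u\cdot\nabla(au)$ is bounded in absolute value by $\|u\|^2$ on $\mathcal E$. Its traces on $\mathcal F$ and on $\mathcal E$ thus differ by at most $m$. The latter trace is $\sum_ja_j\int\chi^2|\nabla\phi_j|^2=S+O(\mathcal D)$. This proves (14).

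Subtracting (14) from the first identity in (13) gives $\sum_ja_j\|(1-\Pi)D^\dagger v_j\|^2\le C\mathcal D$. Since $P=-D^\dagger-H/2$, we conclude that
$$\sum_ja_j\|(1-\Pi)Pv_j\|^2\le C\mathcal D,\qquad \sum_ja_j\|\Pi Pv_j\|^2=S+O(\mathcal D).\tag{16}$$

**Step 5: the term $\mathcal T$.** For $j\le k<l$ we have $\lambda_l\ge1$, hence $\lambda_l-\lambda_j\ge\lambda_la_j$. The weight in $\mathcal T$ is therefore at most $a_j/\lambda_l$. Write $\phi_j=v_j+(\phi_j-v_j)$. By (10) and (16),
$$\mathcal T\le2\sum_ja_j\|(1-\Pi)Pv_j\|^2+C\sum_j\|\phi_j-v_j\|_{H^1}^2\le C\mathcal D.$$
In the last step we used $\phi_j-v_j=(\phi_j-u_j)+(1-\chi)u_j$ and $\sum_j\|\phi_j-u_j\|_{H^1}^2\le2m$.

**Step 6: the main term.** By (10) and (12), we may replace $\phi_j$ by $u_j$ in the first sum of (11), at a cost $O(m)$. To pass from $u_j$ to $v_j$, put $r_j=(1-\chi)u_j$ and $w_j=\Pi P(u_j+v_j)$. Then
$$\|\Pi Pu_j\|^2-\|\Pi Pv_j\|^2=\langle w_j,Pr_j\rangle=\frac12\sum_\alpha\int_U\big(w_{j,\alpha}D_\alpha r_j-r_jD_\alpha w_{j,\alpha}\big).$$
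The sum over $j$ of the absolute values is at most
$$C\int_U\Big(e_{\mathcal F}+\sum_j\big(|w_j|^2+|\nabla w_j|^2\big)\Big).\tag{17}$$
For $f\in\mathcal E$, the antisymmetry of $P_\alpha$ and (10) give
$$\sum_j\Big|\int fw_j\Big|^2=\big\|\Pi_{\mathcal F}\big((1+\chi)Pf\big)\big\|^2\le C\|f\|^2.$$
The components of $w_j$ lie in $\mathcal E$. Take $f$ to represent, on $\mathcal E$, evaluation at a point or a directional derivative at that point. This yields $\sum_j(|w_j|^2+|\nabla w_j|^2)\le Ce_{\mathcal E}$ pointwise. So (17) is $O(\mathcal D)$.

By (16), the first sum in (11) is therefore $S+O(\mathcal D)$. Together with Step 5, this proves the lemma. ∎

It remains to choose $\mathcal F$ and $\chi$ so that $\mathcal D\le CW^{2/d}V^{1-2/d}$.

## Appendix B. Proof of (8) for $d\ge3$

Let $\mathsf T=\nabla^*\nabla+|H|^2$ act on sections of $T\mathcal M\oplus\mathbb R$. We need a Cwikel–Lieb–Rozenblum inequality for this operator. Bundle versions appear in [21]. We include a short proof by the method of Rumin and Frank [22, 23].

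**Lemma 2.** *Let $d\ge3$ and let $Q\ge0$ be continuous. Suppose that $\langle\mathsf T\xi,\xi\rangle\le\int Q|\xi|^2$ on a $J$-dimensional space of smooth sections. Then $J\le C\int Q^{d/2}$.*

*Proof.* Applying (1) to $|f|^{2(d-1)/(d-2)}$ gives
$$\|f\|^2_{L^{2d/(d-2)}}\le C\int\big(|\nabla f|^2+|H|^2f^2\big).$$
This Sobolev inequality implies that the heat kernel of $\mathcal L+|H|^2$ is at most $Ct^{-d/2}$ for all $t>0$ [24, Section 2.4]. That kernel dominates the heat kernel of $\mathsf T$ in pointwise norm [25].

The eigenvalues $\nu_i$ of $\mathsf T$ are thus positive, and its normalized eigensections satisfy $\sum_{\nu_i\le s}|\psi_i(x)|^2\le Cs^{d/2}$. A dyadic summation gives
$$\sum_{\nu_i\le s}\nu_i^{-1}|\psi_i(x)|^2\le Cs^{d/2-1}.$$

Choose a basis $\xi_1,\dots,\xi_J$ that is orthonormal for the form of $\mathsf T$, and put $\varrho=\sum_i|\xi_i|^2$. By Bessel's inequality, $\sum_i|1_{\mathsf T\le s}\,\xi_i(x)|^2\le Cs^{d/2-1}$. Therefore
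$$J=\int_0^\infty\sum_i\|1_{\mathsf T>s}\,\xi_i\|^2\,ds\ge\int_{\mathcal M}\int_0^\infty\big(\sqrt\varrho-Cs^{(d-2)/4}\big)_+^2\,ds=c\int\varrho^{d/(d-2)}.$$
Finally, $J\le\int Q\varrho\le C\|Q\|_{L^{d/2}}J^{1-2/d}$. ∎

Let $\mu_1,\dots,\mu_k$ be the eigenvalues on $\mathcal E$ of the form
$$\mathfrak q(u)=\int|A|^2\big(u^2+|\nabla u|^2\big).$$
For $u\in\mathcal E$ and $\xi=(\nabla u,u)$, the integrated Bochner formula gives
$$\langle\mathsf T\xi,\xi\rangle\le\|\mathcal Lu\|^2+\|\nabla u\|^2+C\mathfrak q(u)\le2\|u\|^2+C\mathfrak q(u).$$
Lemma 2 with $Q=2+C|A|^2$ shows that $k\le C(V+W)\le CV$.

Let $0<t\le1$. On the span of the eigenvectors with $\mu_i>t$, we have $\|u\|^2\le\mathfrak q(u)/t$. Lemma 2 with $Q=C|A|^2/t$ then gives $\#\{i:\mu_i>t\}\le CWt^{-d/2}$.

Take $\chi=1$, and let $\mathcal F$ be the span of the eigenvectors with $\mu_i\le1$. Then
$$\mathcal D=\sum_i\min(\mu_i,1)\le C\int_0^1\min\big(V,Wt^{-d/2}\big)\,dt\le CW^{2/d}V^{1-2/d}.$$
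Lemma 1 now gives (8). ∎

## Appendix C. Proof of (8) for $d=2$

The Sobolev inequality used in Lemma 2 is unavailable on surfaces, so we prove pointwise bounds instead. Let $K$ be the Gauss curvature, which satisfies $|K|\le|A|^2/2$. Balls and distances are intrinsic.

By (1) and the Cauchy–Schwarz inequality, there is an absolute constant $\epsilon_0\in(0,1]$ such that every smooth domain $\Omega$ satisfies
$$\int_\Omega|A|^2\le\epsilon_0\quad\Longrightarrow\quad|\Omega|\le C|\partial\Omega|^2.\tag{18}$$

**Lemma 3.** *There is a subspace $\mathcal F_0\subset\mathcal E$ of codimension at most $W/\epsilon_0$ such that $\rho_{\mathcal F_0}\le C$ everywhere.*

*Proof.* We first record a maximum principle. If $u$ is smooth and $\Omega=\{u>s\}$ satisfies $\int_\Omega|A|^2\le\epsilon_0$, then
$$\max u-s\le C_0|\Omega|^{1/2}\|\mathcal Lu\|.\tag{19}$$
To see this, let $\mu(t)=|\{u>t\}|$. For almost every $t\in(s,\max u)$, (18) and the coarea formula give
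$$c\mu(t)\le|\{u=t\}|^2\le-\mu'(t)\int_{\{u=t\}}|\nabla u|=-\mu'(t)\int_{\{u>t\}}\mathcal Lu\le-\mu'(t)\,\mu(t)^{1/2}\|\mathcal Lu\|.$$
Dividing by $\mu(t)$ and integrating proves (19).

Put $b=3C_0$, and remove modes one at a time, starting from $\mathcal G=\mathcal E$. Suppose that $\Lambda^2:=\max\rho_{\mathcal G}>8b$. The normalized reproducing kernel at a maximum point is a unit vector $u\in\mathcal G$ with $\max u=\Lambda$. Let
$$\Omega=\{u>\Lambda-b/\Lambda\}.$$
On this set $u>\Lambda/2$, so $|\Omega|\le4/\Lambda^2$. Since $\|\mathcal Lu\|\le1$, inequality (19) would give $b\le2C_0$, which is false. Hence $\int_\Omega|A|^2>\epsilon_0$.

Replace $\mathcal G$ by the orthogonal complement $\mathcal G'$ of $u$ in $\mathcal G$. On $\Omega$,
$$\rho_{\mathcal G}>\Lambda^2/4>2b,\qquad \rho_{\mathcal G'}=\rho_{\mathcal G}-u^2\le\Lambda^2-(\Lambda-b/\Lambda)^2\le2b.$$
The density only decreases at later steps, so the sets $\Omega$ from different steps are disjoint. The process therefore stops after at most $W/\epsilon_0$ steps, and then $\rho_{\mathcal G}\le8b$. ∎

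The next lemma rests on the boundedness of conformal factors under small total curvature, due to Müller and Šverák [26]. We prove the form we need by a level-set argument like the one used for Wente's inequality in [27].

**Lemma 4.** *If $\int_{B(x,1)}|A|^2\le\epsilon_0$, then every smooth $u$ satisfies*
$$|\nabla u(x)|\le C\big(\|u\|_\infty+\|\mathcal Lu\|_\infty\big).$$

*Proof.* Let $G\subset B(x,1)$ be a smooth compact domain. We claim that
$$\Big|\int_GK\Big|\le2\Big(\int_{\partial G}|A|\Big)^2.\tag{20}$$
Take one boundary curve, of length $T$, and let $\ell$ be the integral of $|A|$ along it. Let $e_1,e_2$ be a parallel orthonormal frame along the curve. The Euclidean derivatives $e_i'$ are normal to $\mathcal M$ and have size at most $|A|$. Thus
$$\big|(e_1(T)-e_1(0))\cdot e_i(0)\big|=\Big|\int_0^Te_1'(s)\cdot\big(e_i(0)-e_i(s)\big)\,ds\Big|\le\ell^2/2.$$
The holonomy angle of the curve is therefore at most $2\ell^2$ in absolute value. By Gauss–Bonnet, $\int_GK$ equals the signed sum of these angles modulo $2\pi$. Since $|\int_GK|\le1/2$, (20) follows.

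Choose a connected smooth compact domain $\Omega\subset B(x,1)$ containing $B(x,1/2)$. It has nonempty boundary by (18). Solve $\mathcal L\psi=K$ in $\Omega$ with $\psi=0$ on $\partial\Omega$. For a regular value $t\in(0,\max\psi)$, put $I(t)=\int_{\{\psi=t\}}|\nabla\psi|>0$. By (20) and the Cauchy–Schwarz inequality,
$$I(t)=\int_{\{\psi>t\}}K\le2I(t)\int_{\{\psi=t\}}\frac{|A|^2}{|\nabla\psi|}.$$
Cancel $I(t)$ and integrate in $t$ to obtain $\max\psi\le2\int_\Omega|A|^2\le2$. The same argument applies to $-\psi$.

If $g$ is the induced metric, then $g_0=e^{-2\psi}g$ is flat and uniformly comparable to $g$. Its exponential map at $x$ is a local isometry from a Euclidean disc of radius $c$ into $\Omega$. The pullback of $u$ is bounded by $\|u\|_\infty$, and its Euclidean Laplacian is bounded by $C\|\mathcal Lu\|_\infty$. The interior gradient estimate for Poisson's equation finishes the proof. ∎

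**Choice of $\mathcal F$.** Put $\mathcal F=\{u\in\mathcal F_0:\mathcal Lu\in\mathcal F_0\}$. Its codimension in $\mathcal E$ is $m\le2W/\epsilon_0$. By Lemma 3, every $u\in\mathcal F$ satisfies $\|u\|_\infty+\|\mathcal Lu\|_\infty\le C\|u\|$. By Lemma 4, it follows that $e_{\mathcal F}\le C$ outside the set
$$Z=\Big\{x:\int_{B(x,1)}|A|^2>\epsilon_0\Big\}.$$

**Choice of $\chi$.** If $Z$ is empty, take $\chi=1$; then $\mathcal D\le CW$. Otherwise, choose a maximal family $y_1,\dots,y_J\in Z$ with mutual distances at least $2$. The unit balls around these points are disjoint, so $J\le W/\epsilon_0$. Let $\delta$ be the distance to this family, and put
$$\chi=\min\{1,(\delta-2)_+\}.$$
Then $\chi=0$ on $Z$, so $\int\chi^2|A|^2e_{\mathcal F}\le CW$. It remains to bound the integral of $e_{\mathcal E}$ over $U=\{\delta<3\}$.

We first bound the area of $\{\delta<4\}$, by the argument of Fiala and Hartman [28]. Follow each geodesic from each $y_i$ for as long as it realizes $\delta$, up to a length $T\le4$. The interiors of these segments are disjoint, and they cover $\{\delta<4\}$ up to a null set. Along each segment, the polar Jacobian $\jmath\ge0$ satisfies $\jmath''=-K\jmath$, $\jmath(0)=0$ and $\jmath'(0)=1$. Hence
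$$\int_0^T\jmath\le8\Big(1+\int_0^T|K|\,\jmath\Big).$$
Integrating over directions and summing over $i$ gives
$$|\{\delta<4\}|\le8\Big(2\pi J+\int|K|\Big)\le CW.$$

Let $\zeta=\min\{1,(4-\delta)_+\}$. Testing the eigenvalue equation against $\zeta^2\phi_j$ gives
$$\int\zeta^2|\nabla\phi_j|^2\le\int\big(2\lambda_j\zeta^2+4|\nabla\zeta|^2\big)\phi_j^2.$$
Sum over $j\le k$ and use Lemma 3:
$$\int_Ue_{\mathcal E}\le7\int_{\{\delta<4\}}\rho_{\mathcal E}\le C\,|\{\delta<4\}|+7\operatorname{codim}\mathcal F_0\le CW.$$
Thus $\mathcal D\le CW$. Lemma 1 gives (8), which completes the proof of Proposition 1. ∎
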